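# Operator splitting with blockwise relative accuracy: the cost of not knowing the parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splitting methods for systems of monotone inclusions have parameters for every block, and these are usually set by trial and error. We ask whether a method without such tuning can reach relative accuracy $\varepsilon$ in every coupling equation at a cost that is only polylogarithmic in the range $\kappa$ of scales in the problem. We study feasible systems of $m$ linear equations in $n$ blocks, each block lying in a bounded closed convex set inside a known circular cone with aperture parameter $\rho$. With suitable step sizes and anchor lengths, a damped splitting method always succeeds in $\widetilde O(\rho/\varepsilon)$ iterations, whatever $\kappa$ is. Our main result is that no method that learns the sets through their resolvents can match this. Even for polylogarithmic $\rho$ and $1/\varepsilon$, a randomized method with polynomially many resolvent calls needs $\kappa^{1-o(1)}$ rounds, and $n^{c}$ rounds for every $c<1/3$. The exponent of $\kappa$ is optimal. When each equation involves boundedly many blocks, $\sqrt m$ rounds suffice, up to a factor polynomial in $\rho$, $1/\varepsilon$ and logarithms. For explicit linear programs, we exclude polylogarithmic deterministic parallel time unless PSPACE = EXP.

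**Keywords:** monotone inclusion; splitting method; parameter tuning; backward error; lower complexity bound

**Mathematics Subject Classification:** 47H05, 65K05, 90C25, 90C60

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n$ and $\mathcal G_1,\dots,\mathcal G_m$ be real Hilbert spaces. We study the system

$$0\in \bar A_i(x_i)+\sum_{j=1}^m R_{ji}^*B_j\big(w_j(x)\big),\quad i=1,\dots,n,\qquad w_j(x):=\sum_{i=1}^nR_{ji}x_i-r_j, \tag{1.1}$$

where $\bar A_i$ and $B_j$ are maximally monotone and each $R_{ji}\colon\mathcal H_i\to\mathcal G_j$ is bounded and linear. The case $m=2$ is the model of Dong and Li [1], who apply it to rare feature selection [2]. Stacking the spaces $\mathcal G_j$ brings any $m$ back to their form.

When $\bar A_i$ and $B_j$ are the normal cone operators of a closed convex set $C_i$ and of $\{0\}$, we obtain the feasibility problem

$$x\in C:=C_1\times\dots\times C_n,\qquad w_j(x)=0,\quad j=1,\dots,m. \tag{1.2}$$

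A lower bound for (1.2) is therefore also one for (1.1).

The method of [1], which builds on [3], gives each block its own parameters. Its weak convergence is proved there, its rate is left open, and the experiments choose the parameters by trial and error. The same difficulty in other splitting methods has led to diagonal preconditioning [4] and to online tuning [5].

Tuning matters most when the blocks have very different scales, as rare and frequent features do. A single tolerance then says little about the small blocks. Writing $\lambda_{ji}:=\|R_{ji}\|$, we call $x\in C$ an **$(\varepsilon,\delta)$-solution** of (1.2) if

$$\|w_j(x)\|\le\varepsilon\sum_{i=1}^n\lambda_{ji}\|x_i\|+\delta,\qquad j=1,\dots,m. \tag{1.3}$$

For $\delta=0$ this is the block form of the backward error of Oettli and Prager [6]: $x$ solves exactly a problem in which each $R_{ji}$ is changed by at most $\varepsilon\|R_{ji}\|$. If $\|x_i\|\le D_i$ on $C_i$, the range of scales is

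$$\kappa:=W/\delta,\qquad W:=\max_j\sum_i\lambda_{ji}D_i .$$

Can (1.3) be reached in a number of iterations that is polynomial in $1/\varepsilon$ and only polylogarithmic in $\kappa$, $n$ and $m$? There are reasons to hope so. Packing and covering linear programs have such *width-independent* methods [7, 8], and Diakonikolas and Kornowski [9] recently reduced the dependence on the accuracy to $1/\varepsilon$, up to logarithms. For positive semidefinite linear systems, Richardson's iteration has normwise backward error at most $1/k$, whatever the condition number [10].

We answer the question for sets $C_i$ that lie in known cones $\{\|x_i\|\le\rho\langle a_i,x_i\rangle\}$. This class includes bounded linear and second-order cone feasibility problems.

- **With tuning, yes.** Suitable scalars make a splitting method reach (1.3) in $\widetilde O(\rho/\varepsilon)$ iterations, independently of $\kappa$ (Theorem 1).
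- **Without tuning, no.** Every method with polynomially many resolvent calls needs $\kappa^{1-o(1)}$ rounds, and $n^c$ rounds for every $c<1/3$, even when $\rho$ and $1/\varepsilon$ are polylogarithmic (Theorem 2). This is our main result. It covers the methods of [1] under any adaptive parameter rule.
- **The exponent of $\kappa$ is optimal.** Indeed $O(\kappa\log 2m)$ iterations suffice even for $\varepsilon=0$ (Theorem 3), so in the worst case the relative tolerance is of almost no help. For sparse equations, a polylogarithmic dependence on $\kappa$ can be obtained at the price of a factor $\sqrt m$ (Theorem 4).
- **Explicit data do not remove the obstacle.** Width-independent deterministic parallel algorithms do not extend to general linear programs unless PSPACE = EXP (Theorem 5).

The classical lower bounds for bilinear problems [11] rest on subspace arguments, which hold whatever scalar coefficients a method uses. By Theorem 1, such an argument cannot prove Theorem 2: the coefficients themselves must be hidden. We combine the random hidden directions of Nemirovski [12], used for proximal oracles in [13], with a recursion suggested by the refereed games of Feige and Kilian [14]. The new ingredient is a convex set that turns a small relative defect into a large relative defect of a much smaller block, while its resolvent does not reveal which block this is.

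Section 2 fixes the model of computation and Section 3 describes the basic method. Section 4 treats tuned parameters, Section 5 proves the lower bound, and Section 6 gives two methods without tuning. Section 7 concerns explicit linear programs and Section 8 lists open questions.

## 2. Preliminaries

We write $P_C$ for the projection onto $C$, $N_C$ for its normal cone operator, and $[K]=\{1,\dots,K\}$. Throughout, $0<\varepsilon\le1$ and $\kappa\ge1$, unless $\varepsilon=0$ is stated.

**Definition 1.** *A splitting method for (1.2) knows all the data except the sets $C_i$, including the vectors and constants of Assumption 1 below. It works in rounds. In each round it submits a batch of queries $(i,\varphi)$, where $\varphi\colon\mathcal H_i\to\mathbb R$ is continuous and strictly convex, and receives the minimizer of each $\varphi$ over $C_i$. The queries and the output are arbitrary functions of the earlier answers and of a random seed.*

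Resolvents of $N_{C_i}$ in any metric are queries of this kind. All computation with the $R_{ji}$ is free, including the solution of linear systems.

**Lemma 1.** *Let $L>0$.*

*(i) If $Y$ is a sum of independent random variables with values in $[0,1]$, then each of the events $Y\ge2\,\mathbb EY+L$ and $Y\le\frac12\mathbb EY-L$ has probability at most $e^{-L}$.*

*(ii) If $\xi$ is uniform on $\{\pm N^{-1/2}\}^N$ with $N=2K^2L$, then for each fixed $y$ the event $|\langle \xi,y\rangle|>\|y\|/K$ has probability at most $2e^{-L}$.*

*Proof.* On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Hence $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, and Markov's inequality gives (i). Part (ii) is Hoeffding's inequality. □

## 3. Method

**Assumption 1.** *Problem (1.2) has a solution $x^*$, and the matrix $(\lambda_{ji})$ has no zero row or column. There are known unit vectors $a_i$ and known numbers $D_i>0$ and $\rho\ge1$ such that*

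$$\|x_i\|\le D_i\quad\text{and}\quad\|x_i\|\le\rho\langle a_i,x_i\rangle\qquad\text{for all }x_i\in C_i .$$

We call positive step parameters $\alpha_i,\beta_j$ *admissible* if there are $\beta_{ji}>0$ with

$$\sum_i\beta_{ji}\le\beta_j,\qquad \alpha_i\ge4\sum_j\lambda_{ji}^2/\beta_{ji},$$

where the sums run over the pairs with $\lambda_{ji}>0$. This is condition (3.7) of [1] with a larger constant. By the Cauchy–Schwarz inequality it implies

$$\sum_j\beta_j^{-1}\Big(\sum_i\lambda_{ji}\|h_i\|\Big)^2\le\frac14\sum_i\alpha_i\|h_i\|^2\qquad\text{for all }h. \tag{3.1}$$

**Algorithm 1.** *Step 0. Choose admissible $\alpha_i,\beta_j$, anchor lengths $\sigma_i\ge0$ and a damping factor $\eta\in[0,1/8]$. Set $x^0=0$, $u^0=0$ and $k=0$.*

*Step 1. For all $i$, and then for all $j$, compute*

$$\bar x_i^k=P_{C_i}\left(\frac{x_i^k+\eta\sigma_ia_i-\alpha_i^{-1}\sum_jR_{ji}^*u_j^k}{1+\eta}\right),\qquad u_j^{k+1}=\frac{u_j^k+\beta_j^{-1}w_j(\bar x^k)}{1+\eta}.$$

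*Step 2. For all $i$, compute $x_i^{k+1}=\bar x_i^k-\alpha_i^{-1}\sum_jR_{ji}^*(u_j^{k+1}-u_j^k)$. Increase $k$ by one and return to Step 1.*

For $\eta=0$, Step 1 is the predictor (5.7), (5.9) of [1], and Step 2 is an extragradient correction as in [15]. The damped characteristic operator is

$$\mathcal T(x,u):=\Big(\big(N_{C_i}(x_i)+\textstyle\sum_jR_{ji}^*u_j+\eta\alpha_i(x_i-\sigma_ia_i)\big)_i,\ \big(\eta\beta_ju_j-w_j(x)\big)_j\Big).$$

Put $G=\operatorname{diag}(\alpha,\beta)$, $\|z\|_G^2=\langle Gz,z\rangle$, $z^k=(x^k,u^k)$ and $\bar z^k=(\bar x^k,u^{k+1})$.

**Lemma 2.** *If $0\in\mathcal T(z^\circ)$, then a step from any point $z^k$ satisfies*

$$\|z^k-z^\circ\|_G^2-\|z^{k+1}-z^\circ\|_G^2\ \ge\ 2\eta\|\bar z^k-z^\circ\|_G^2+\tfrac34\|z^k-\bar z^k\|_G^2\ \ge\ \eta\|z^k-z^\circ\|_G^2 .$$

*Proof.* The two steps give $G(z^k-z^{k+1})\in\mathcal T(\bar z^k)$. The left-hand side equals

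$$2\langle G(z^k-z^{k+1}),\bar z^k-z^\circ\rangle+\|z^k-\bar z^k\|_G^2-\|z^{k+1}-\bar z^k\|_G^2 .$$

Since $\mathcal T-\eta G$ is monotone, the first term is at least $2\eta\|\bar z^k-z^\circ\|_G^2$. By (3.1), $\|\beta^{-1/2}R\alpha^{-1/2}\|\le\frac12$, so Step 2 gives $\|z^{k+1}-\bar z^k\|_G\le\frac12\|z^k-\bar z^k\|_G$. This proves the first inequality. The second follows from $2\eta\le3/4$ and the triangle inequality. □

## 4. Convergence with tuned parameters

In this section we read good parameters off the optimality condition of an auxiliary problem.

**Theorem 1.** *Let Assumption 1 hold, and put $\eta=\varepsilon/(8\rho)$ and $p=\lceil\log_2 2m\rceil$. For every $\delta>0$ there are admissible $\alpha_i,\beta_j$ and lengths $\sigma_i$ such that the point $\bar x^k$ of Algorithm 1 is an $(\varepsilon,\delta)$-solution whenever*

$$k\ge\eta^{-1}\big(p\ln(8\rho^2)+3\ln(1/\eta)\big).$$

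*Proof.* Let $\tau=\delta/\max_j\sum_i\lambda_{ji}$. For $x\in C$, define $\nu_i=(\|x_i\|^2+\tau^2)^{1/2}$ and

$$U_j=\sum_i\lambda_{ji}\nu_i,\qquad V_j=\sum_i\lambda_{ji}\big(\rho\langle a_i,x_i\rangle+\tau\big),\qquad \psi_j=\frac{\|w_j\|^2+4\eta^2U_j^2}{8\eta^2V_j^2}.$$

Assumption 1 gives $0<U_j\le V_j\le2\rho U_j$. Hence $\psi_j\ge1/(8\rho^2)$ on $C$, and $\psi_j(x^*)\le1/2$.

The numerator of $\psi_j$ is convex and continuous, and its denominator is positive and weakly continuous. Thus $\sum_j\psi_j^p$ attains its minimum on the weakly compact set $C$, at some point $x^\circ$. From now on $\nu_i,U_j,V_j,\psi_j$ are evaluated at $x^\circ$. Comparison with $x^*$ gives $\sum_j\psi_j^p\le1$, and so

$$\|w_j(x^\circ)\|\le3\eta V_j. \tag{4.1}$$

Set

$$\beta_j=V_j^2\psi_j^{1-p},\quad \alpha_i=\frac4{\nu_i}\sum_j\frac{\lambda_{ji}U_j}{\beta_j},\quad \sigma_i=\frac{8\rho}{\alpha_i}\sum_j\frac{\lambda_{ji}\psi_jV_j}{\beta_j},\quad u_j^\circ=\frac{w_j(x^\circ)}{\eta\beta_j}.$$

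These parameters are admissible, with $\beta_{ji}=\beta_j\lambda_{ji}\nu_i/U_j$. Differentiation gives

$$\frac{4\eta}{p}\nabla_{x_i}\sum_j\psi_j^p=\sum_jR_{ji}^*u_j^\circ+\eta\alpha_i(x_i^\circ-\sigma_ia_i).$$

The optimality of $x^\circ$ therefore shows that $z^\circ=(x^\circ,u^\circ)$ is a zero of $\mathcal T$. Moreover,

$$\|z^\circ\|_G^2\le\sum_j\frac{4U_j^2+\|w_j(x^\circ)\|^2/\eta^2}{\beta_j}=8\sum_j\psi_j^p\le8 .$$

Lemma 2 now yields $\|\bar z^k-z^\circ\|_G^2\le4e^{-\eta k}/\eta$. By (3.1), the bound $\beta_j\le(8\rho^2)^pV_j^2$ and the choice of $k$,

$$\sum_i\lambda_{ji}\|\bar x_i^k-x_i^\circ\|\le\eta V_j .$$

Together with (4.1), this gives $\|w_j(\bar x^k)\|\le4\eta V_j$. It also gives $V_j\le\rho\sum_i\lambda_{ji}\|\bar x_i^k\|+\rho\eta V_j+\delta$. Since $\rho\eta\le1/2$,

$$\|w_j(\bar x^k)\|\le8\eta\Big(\rho\sum_i\lambda_{ji}\|\bar x_i^k\|+\delta\Big),$$

which implies (1.3). □

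**Remark 1.** For scalar blocks the lengths $\sigma_i$ could simply store a solution. The content of Theorem 1 is that $2n+m$ scalars suffice in every dimension. All directions other than the known axes $a_i$ are found by the iteration.

## 5. The lower bound

In this section we show that no method can make up for not knowing these scalars.

**Theorem 2.** *Fix an integer $q\ge1$. There is a sequence of random instances of (1.2) in finite-dimensional spaces, with $n\to\infty$, that has the following properties.*

*(i) Only the sets $C_i$ are random. Assumption 1 always holds, with $\rho\le(\ln n)^{q+1}$. There are $m=n-1$ equations, each involving two blocks.*

*(ii) For $\varepsilon=(\ln n)^{-2q-1}$ and a suitable $\delta>0$, there is an integer*

$$T=\kappa^{1-o(1)}=n^{\frac q{3q+2}-o(1)}$$

*such that every splitting method with fewer than $T$ rounds and at most $n^{\sqrt{\ln n}}$ queries outputs an $(\varepsilon,\delta)$-solution with probability at most $1/n$.*

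By Theorem 1, the tuned Algorithm 1 solves each of these instances in $(\ln n)^{O(q)}$ iterations.

The instance contains a chain of hidden unit vectors $e_0,\dots,e_T$, which can only be discovered one per round. In a plain chain, a relative tolerance lets the signal fade long before $e_T$. To prevent this, we cut the chain into $b$ segments, one of which must carry a share $1/b$ of any loss. The constraints pass that share to a smaller block, where it again has constant relative size, and we recurse.

### 5.1. The instances

For a large integer $H$, put

$$b=H^q,\quad T=b^H,\quad L=H^2,\quad K=2^{15}b,\quad \gamma=4/K,\quad M=KL,\quad N=2K^2L .$$

**The secrets.** For $t=0,\dots,T$, let $\omega_t=(e_t,\phi_t,J_t)$, where

- $e_t\in\{\pm N^{-1/2}\}^N$;
- $\phi_t$ is a map from $[M]$ to $[K]$;
- $J_t\subset[M]$ contains exactly one element of each pair $\{1,2\},\{3,4\},\dots,\{M-1,M\}$.

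All these choices are uniform and independent.

**The tree.** Take a complete rooted tree of height $H$ in which the children of each inner node are indexed by *ports* $(l,d,c)\in[b]\times[M]\times[K]$. Give the root the interval $[0,T]$. The interval of an inner node is cut into $b$ equal segments by points $t_0<\dots<t_b$, and its child at port $(l,d,c)$ receives $[t_{l-1},t_l]$. Leaves thus have intervals of length one. There is one block for each node.

**Leaves.** A *packet* is a triple $(\mu,y,y')\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, and $\mu$ is its *mass*. The block of a leaf with interval $[t-1,t]$ is one packet, which we call its *head*. It is subject to $\|y\|,\|y'\|\le\mu\le1$ and

$$\langle e_{t-1},y\rangle-\langle e_t,y'\rangle\le\gamma\mu. \tag{5.1}$$

**Inner nodes.** The block of an inner node consists of a mass $\mu$, vectors $y_0,\dots,y_b\in\mathbb R^N$, and a packet $(\mu_{ldc},y_{ldc},y'_{ldc})$ for each port. Its head is $(\mu,y_0,y_b)$. We require

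$$\|y_l\|\le\mu\le1,\qquad\|y_{ldc}\|,\|y'_{ldc}\|\le\mu_{ldc},\qquad\sum_{c=1}^K\mu_{ldc}\le\mu. \tag{5.2}$$

At the root we also require $\mu=1$ and $y_0=e_0$.

Each segment $[s,t]=[t_{l-1},t_l]$ contributes four more linear constraints. For $d\in[M]$, let $(\mu_d,z_d,z_d')$ be the packet at port $(l,d,\phi_s(d))$, and put

$$g=\langle e_s,y_{l-1}\rangle,\quad g'=\langle e_t,y_l\rangle,\quad g_d=\langle e_s,z_d\rangle,\quad g_d'=\langle e_t,z_d'\rangle .$$

The constraints are

$$\frac1M\sum_{d=1}^M(\mu_d-g_d)\le\gamma\mu,\qquad \frac1M\sum_{d=1}^M\mu_d\ge\frac g2-\gamma\mu, \tag{5.3}$$

$$\frac1M\sum_{d\in J_t}g_d'\le\gamma\mu,\qquad \frac1M\sum_{d\in J_t}\mu_d\ge\frac{g-g'}8-\gamma\mu. \tag{5.4}$$

This defines a compact convex set for each node. The *level* of a constraint is the largest index of a secret in it. Thus (5.3) has level $s$, constraints (5.1) and (5.4) have level $t$, and $y_0=e_0$ has level $0$.

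**The equations.** For every node other than the root, one equation states that its head equals the packet at the corresponding port of its parent. Both operators in this equation have norm one.

**The constants.** By (5.2), a block of mass $\mu$ has squared norm at most $(b+2+3bM)\mu^2$. We may therefore take $a_i$ along the mass coordinate and $D_i=\rho=2\sqrt{bM}$. Then $W=2\rho$. Set

$$\delta=\tfrac14(\gamma/3)^H .$$

An inner node has $bMK=2^{30}H^{3q+2}$ children. As $H\to\infty$,

$$\ln T=qH\ln H,\qquad\ln\kappa=(q+o(1))H\ln H,\qquad\ln n=(3q+2+o(1))H\ln H. \tag{5.5}$$

Also $\rho=O(H^{q+1})$ and $\rho/\gamma=O(H^{2q+1})$. For large $H$ it follows that

$$\rho\le(\ln n)^{q+1},\qquad\varepsilon\rho\le\gamma/24,\qquad n^{\sqrt{\ln n}}\le e^{L/2}. \tag{5.6}$$

### 5.2. Exact and approximate solutions

**Lemma 3.** *Every instance is feasible.*

*Proof.* Call the root active. Call the child of an active node at port $(l,d,c)$ active if $c=\phi_{t_{l-1}}(d)$ and $d\notin J_{t_l}$. At an active inner node, take $\mu=1$ and $y_l=e_{t_l}$. Put the packet $(1,e_{t_{l-1}},e_{t_l})$ at the port of each active child and in the head of that child. Set everything else to zero.

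The equations, (5.1) and (5.2) hold. At an active inner node $g=g'=1$, the left-hand sides in (5.3) are $0$ and $1/2$, and both left-hand sides in (5.4) are $0$. A zero block satisfies all constraints of a node other than the root. □

**Lemma 4.** *In every $(\varepsilon,\delta)$-solution, the vector $y_b$ of the root satisfies $\|y_b-e_T\|<1/8$.*

*Proof.* For a node with interval $[s,t]$ and head $(\mu,y,y')$, define its *loss* as $\Delta=\langle e_s,y\rangle-\langle e_t,y'\rangle$. Call a node at depth $h$ *defective* if

$$\Delta\ge\mu/128\quad\text{and}\quad\mu\ge(\gamma/3)^h .$$

No leaf is defective, by (5.1). We show that a defective inner node has a defective child.

The loss of the node is the sum of $g-g'$ over its $b$ segments. Some segment therefore has $g-g'\ge\mu/(128b)=64\gamma\mu$. Each $\mu_d-g_d$ is nonnegative, so (5.3) and (5.4) give

$$\begin{aligned}\frac1M\sum_{d\in J_t}\Big(g_d-g_d'-\frac{\mu_d}2\Big)&=\frac1{2M}\sum_{d\in J_t}\mu_d-\frac1M\sum_{d\in J_t}(\mu_d-g_d)-\frac1M\sum_{d\in J_t}g_d'\\&\ge\frac{g-g'}{16}-\frac52\gamma\mu\ \ge\ \gamma\mu .\end{aligned}$$

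Hence $g_d-g'_d-\mu_d/2\ge\gamma\mu$ for some $d$.

Let $\tilde\mu$ and $\tilde\Delta$ be the mass and the loss of the child at this port, and let $E$ be the norm of the residual of its equation. Then $\tilde\mu\le\mu+E$, and (1.3) gives $E\le\varepsilon\rho(\mu+\tilde\mu)+\delta$. By (5.6) and $\mu\ge(\gamma/3)^{H-1}$,

$$E\le4\varepsilon\rho\mu+2\delta\le\gamma\mu/3 .$$

The functional $(\mu,y,y')\mapsto\langle e_s,y\rangle-\langle e_t,y'\rangle-\mu/2$ has norm $3/2$. Therefore

$$\tilde\Delta-\tilde\mu/2\ge\gamma\mu-\tfrac32E\ge\gamma\mu/2 .$$

In particular $\tilde\Delta\ge\tilde\mu/2$. Since $\tilde\Delta\le2\tilde\mu$, we also get $\tilde\mu\ge\gamma\mu/3$. The child is defective.

It follows that the root is not defective. Its mass is one and $y_0=e_0$, so $\langle e_T,y_b\rangle>127/128$. With $\|y_b\|\le1$, this gives $\|y_b-e_T\|^2<1/64$. □

### 5.3. One secret per round

Fix a method and its random seed. We regard it as defined on all sequences of answers, and stop it if it exceeds its budget. In the *simulated run*, the queries of round $k=1,2,\dots$ are answered after deleting all constraints of level greater than $k$. By induction, the queries of round $k$ depend only on $\omega_0,\dots,\omega_{k-1}$, and their answers depend only on $\omega_0,\dots,\omega_k$.

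**Lemma 5.** *Given $\omega_0,\dots,\omega_{k-1}$, a simulated answer in round $k$ violates a deleted constraint with probability at most $10be^{-L}$.*

*Proof.* An answer of mass zero is the zero block and violates nothing.

First consider a leaf with interval $[t-1,t]$ and $t>k$. Its remaining constraints contain no secret, so the answer depends only on $\omega_0,\dots,\omega_{k-1}$. As $t-1\ge k$, it is independent of both $e_{t-1}$ and $e_t$. By Lemma 1(ii), constraint (5.1) fails with probability at most $4e^{-L}$.

Now consider a segment $[s,t]$ of an inner node, and an answer of mass $\mu>0$.

Suppose $s>k$, and condition on $\omega_0,\dots,\omega_{s-1}$. This fixes the answer. By (5.2), the variables $\mu_d/\mu$ are independent, lie in $[0,1]$, and have means at most $1/K$. Given $\phi_s$ as well, the vectors $y_{l-1}$ and $M^{-1}\sum_dz_d$ are fixed and have norms at most $\mu$. By Lemma 1, except with probability $5e^{-L}$,

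$$\frac1M\sum_d\mu_d\le\frac{3\mu}K,\qquad\Big|\frac1M\sum_dg_d\Big|\le\frac\mu K,\qquad|g|\le\frac\mu K .$$

These inequalities imply (5.3). If instead $s\le k$, then (5.3) was not deleted and holds anyway.

Suppose $t>k$, and condition on $\omega_0,\dots,\omega_{t-1}$. This fixes the answer and the packets $(\mu_d,z_d,z'_d)$. The variable $\sum_{d\in J_t}\mu_d/\mu$ is a sum of $M/2$ independent terms in $[0,1]$, with mean $\frac12\sum_d\mu_d/\mu$. The vector $e_t$ is independent of $J_t$. By Lemma 1, except with probability $5e^{-L}$,

$$\frac1M\sum_{d\in J_t}\mu_d\ge\frac1{4M}\sum_{d=1}^M\mu_d-\frac\mu K,\qquad\Big|\frac1M\sum_{d\in J_t}g'_d\Big|\le\frac\mu K,\qquad|g'|\le\frac\mu K .$$

The middle inequality gives the first constraint in (5.4). When (5.3) holds, the other two give

$$\frac1M\sum_{d\in J_t}\mu_d\ge\frac g8-\frac{\gamma\mu}2\ge\frac{g-g'}8-\gamma\mu,$$

which is the second. A union bound over the $b$ segments completes the proof. □

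*Proof of Theorem 2.* Part (i) and the size of $T$ follow from Lemma 3, (5.5) and (5.6).

A simulated answer that violates no deleted constraint minimizes $\varphi$ over the true set, so it is the true answer. By Lemma 5 and (5.6), the true and simulated runs coincide except with probability $10be^{-L/2}$.

After at most $T-1$ rounds, the simulated output is independent of $e_T$. Let $\hat y$ be its value for the vector $y_b$ of the root. Except with probability $2e^{-L}$ we have $|\langle e_T,\hat y\rangle|\le\|\hat y\|/K$, and then

$$\|\hat y-e_T\|^2\ge1-K^{-2}.$$

By Lemma 4, such an output is not an $(\varepsilon,\delta)$-solution. The success probability is thus at most $12be^{-L/2}$, which is below $1/n$ for large $H$. Averaging over the seed finishes the proof. □

**Remark 2.** Since $q$ is arbitrary, Theorem 2 excludes every iteration bound of the form

$$\kappa^{c}\operatorname{poly}(\rho,1/\varepsilon,\ln nm)\ \ (c<1)\qquad\text{or}\qquad(n+m)^{c}\operatorname{poly}(\rho,1/\varepsilon,\ln\kappa)\ \ (c<1/3)$$

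for methods with polynomially many resolvent calls per iteration.

## 6. Two methods without tuning

In this section we compare Theorem 2 with upper bounds. Rescaling the blocks changes neither (1.3) nor $W$, so we take $D_i=1$.

**Algorithm 2.** *Step 0. Set $x^0=0$, $u^0=0$ and $\pi_j=1$ for all $j$.*

*Step 1. Perform Steps 1 and 2 of Algorithm 1 with $\eta=0$, $\alpha_i=2\sum_j\lambda_{ji}\pi_j$ and $\beta_j=2W/\pi_j$. Project each new $x_i$ onto the unit ball.*

*Step 2. For every $j$ with $\|u_j\|>3\pi_j$, reset $u_j$ to zero and double $\pi_j$. Return to Step 1.*

For scalar blocks, the following rate is known from Sherman [16] and Jambulapati and Tian [17]. We give a short proof for the present setting.

**Theorem 3.** *Under Assumption 1, the mean of $\bar x^0,\dots,\bar x^{k-1}$ in Algorithm 2 is a $(0,\delta)$-solution whenever $k\ge8\kappa\log_2(4m)$.*

*Proof.* The parameters are admissible, with $\beta_{ji}=2\lambda_{ji}/\pi_j$. Consider

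$$\mathcal E=\sum_i\alpha_i\|x_i-x_i^*\|^2+\sum_j\beta_j\|u_j\|^2 .$$

Initially $\mathcal E\le2Wm$. Step 1 does not increase $\mathcal E$, by Lemma 2 with $z^\circ=(x^*,0)$. A reset of $u_j$ removes at least $18W\pi_j$ from the second sum and adds at most $8W\pi_j$ to the first. Hence $10W\sum_j(\pi_j-1)\le2Wm$ at all times, and each $u_j$ is reset at most $\log_2(2m)$ times.

The residuals $w_j(\bar x^l)$ accumulated since the last reset, or since the start, add up to $\beta_ju_j$. Each has norm at most $2W$, so this sum never has norm above $6W+2W$. Thus $\|\sum_{l<k}w_j(\bar x^l)\|\le8W\log_2(4m)$. Since $w_j$ is affine and $C$ is convex, the result follows. □

The second method follows a path of minimizers, as short-step interior-point methods do [18], but it uses only projected gradient steps.

**Theorem 4.** *Let Assumption 1 hold, and let each equation involve at most $s$ blocks. A projected gradient method with adaptive block step sizes finds an $(\varepsilon,\delta)$-solution in $\sqrt m\operatorname{poly}(s,\rho,1/\varepsilon,\ln(2m\kappa))$ iterations.*

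*Proof.* Scale the equations so that $W=1$. Then $\delta=1/\kappa$, $\|r_j\|\le1$, and $\|w_j\|\le2$ on $C$. Put $\eta=\varepsilon/(8\rho)$, $p=\lceil c\ln(m\kappa/\eta)\rceil$ for a large absolute constant $c$, and $t_0=p/\eta$. For $\zeta=(x,t)\in C\times[\delta,t_0]$, define

$$y_j=\big(w_j(x)/\eta,\ (\lambda_{ji}x_i)_i,\ t+\|r_j\|\big),\qquad V_j=\rho\sum_i\lambda_{ji}\langle a_i,x_i\rangle+t+\|r_j\|,$$

$$f_j=\frac{\|y_j\|^{2p+2}}{V_j^{2p}},\qquad\Phi=\sum_j\Big(f_j-\ln\big(16V_j^2/\eta^2-\|y_j\|^2\big)\Big).$$

We have $t\le V_j\le3t_0$ and

$$V_j/(\rho\sqrt{s+1})\le\|y_j\|\le V_j+\|w_j\|/\eta\le2V_j/\eta. \tag{6.1}$$

We use the block-diagonal norm

$$|(h,\theta)|_\zeta^2=\sum_j(1+f_j)V_j^{-2}Q_j,\qquad Q_j=\theta^2+\sum_i\lambda_{ji}^2\|h_i\|^2 .$$

*Local conditioning.* Let dots denote derivatives in the direction $(h,\theta)$, and omit the index $j$. Then $Q\le\|\dot y\|^2\le(1+s/\eta^2)Q$ and $\dot V^2\le\rho^2(s+1)Q$. With $A=\langle y,\dot y\rangle/\|y\|^2$ and $B=\dot V/V$,

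$$\frac{\ddot f}f=(2p+2)\Big(\frac{\|\dot y\|^2}{\|y\|^2}+2pA^2\Big)-8p(p+1)AB+2p(2p+1)B^2\ \ge\ \frac{\|\dot y\|^2}{\|y\|^2}.$$

The inequality follows by minimizing over $B$ and using $|A|\le\|\dot y\|/\|y\|$. For $\|y\|\le\xi/2$, the Hessian of $-\ln(\xi^2-\|y\|^2)$ lies between $\frac12\xi^{-2}I$ and $8\xi^{-2}I$.

Together with (6.1), these bounds give a number $\Gamma\ge100$, polynomial in $s,p,1/\eta$, with the following property. If $|\zeta'-\zeta|_\zeta\le1/\Gamma$, then each $f_j$ and $V_j$ changes by a factor of at most two, and

$$\Gamma^{-1}|\cdot|_\zeta^2\le\nabla^2\Phi(\zeta')\le\Gamma|\cdot|_\zeta^2. \tag{6.2}$$

*The path.* Let $x(t)$ minimize $\Phi(\cdot,t)$ over $C$, and put $\zeta_t=(x(t),t)$. At $x^*$ we have $\|y_j\|\le V_j$, so comparison with $x^*$ gives

$$\sum_jf_j(\zeta_t)\le9mt_0^2+2m\ln(4t_0\kappa)\le20mt_0^2. \tag{6.3}$$

Let $t'=\max\{\delta,\ t-t/(5\Gamma^4t_0\sqrt m)\}$. By (6.3), $|(0,t'-t)|_{\zeta_t}\le\Gamma^{-4}$. Minimize $\Phi(\cdot,t')$ over the points of $C$ within distance $1/(2\Gamma)$ of $x(t)$. By (6.2) and the two optimality conditions, the minimizer is within $\Gamma^{-2}$ of $x(t)$. The distance constraint is therefore inactive, and this minimizer is $x(t')$.

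Suppose the current point $x$ is within $\Gamma^{-2}$ of $x(t)$ in the norm at $\zeta_t$. Take projected gradient steps for $\Phi(\cdot,t')$, with step size $1/\Gamma$, in the fixed norm at $(x,t')$. By (6.2), each step contracts the distance to $x(t')$ by the factor $1-\Gamma^{-2}$, so the iterates remain in the region where (6.2) holds. After $O(\Gamma^2)$ steps the same closeness holds at $t'$.

*Start.* At $t=t_0$ we have $|\,\|y_j\|/V_j-1|\le3/p$ on all of $C$. Hence the local norms agree up to absolute constants, and $C$ has diameter $O(\sqrt m)$ in them. From any point of $C$, $O(\Gamma^2\ln(m\Gamma))$ steps reach the required closeness to $x(t_0)$.

*End.* After $O(\Gamma^4t_0\sqrt m\ln(t_0\kappa))$ reductions we have $t=\delta$. The current point then satisfies

$$\delta^2(\|y_j\|/V_j)^{2p}\le f_j\le40mt_0^2 .$$

By the choice of $p$, $\|y_j\|\le2V_j$, and so $\|w_j\|\le2\eta V_j$. Since $V_j\le(\rho+1)\sum_i\lambda_{ji}\|x_i\|+\delta+\|w_j\|$, inequality (1.3) follows. □

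## 7. Explicit linear programs

In this section $C_i=[0,1]$ and all data are given, so nothing is hidden. We use the following theorem of Feige and Kilian [14].

*Every language in EXP has a probabilistic polynomial-time referee, with private coins and a private channel to each of two players, such that: on inputs in the language, the first player can force acceptance with probability at least $2/3$; on other inputs, the second player can hold this probability to at most $1/3$.*

**Theorem 5.** *Suppose that a deterministic algorithm finds an $(\varepsilon,\delta)$-solution of every feasible rational system $Rx=r$, $x\in[0,1]^n$, in work space polynomial in $1/\varepsilon$, $\ln(1/\delta)$ and the logarithm of the input length. Then PSPACE = EXP.*

*Proof.* We show that the sequence form [19] of the game is stable under (1.3). By padding, assume that each player gives one-bit answers $a$ to $h$ one-bit questions $q$, where $h$ is polynomial in the length of the referee's input. A player's *view* is a string $q_1a_1q_2a_2\cdots$, and it is complete when it has length $2h$.

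For complete views $s'$ of the first player and $s$ of the second, let $A_{s's}$ be the probability that the referee, given these answers, asks these questions and accepts. Consider the following system, with all variables in $[0,1]$:

$$x_\emptyset=1,\qquad x_{sq0}+x_{sq1}=x_s,\qquad v_{s'}=\sum_sA_{s's}x_s\quad(s'\text{ complete}),$$

$$v_{s'q}=v_{s'qa}+z_{s'qa},\qquad v_{s'}=v_{s'0}+v_{s'1}\quad(s'\text{ incomplete}),\qquad v_\emptyset+z=1/3 .$$

For a strategy of the second player, let $\hat x_s$ be the product of the probabilities of his answers in $s$. Compute $\hat v$ from $\hat x$ by the above sums and by $\hat v_{s'q}=\max_a\hat v_{s'qa}$. Then $\hat v_\emptyset$ is the largest acceptance probability against this strategy, and it bounds all entries of $\hat v$. So the system is feasible for inputs outside the language.

Conversely, take an $(\varepsilon,\delta)$-solution. Each equation has the form $X=Y$ with nonnegative terms, so (1.3) gives $X\ge(1-2\varepsilon)Y-\delta$ and the symmetric inequality. Let the second player answer with probabilities proportional to $x_{sq0}$ and $x_{sq1}$, arbitrarily if both vanish. Induction along his views gives

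$$x_s\ge(1-2\varepsilon)^{h+1}\hat x_s-(h+1)\delta .$$

Backward induction along the views of the first player then gives

$$1/3\ge(1-2\varepsilon)^{3h+3}\hat v_\emptyset-2^{O(h)}\delta .$$

For $\varepsilon=1/(100h)$ and $\delta=2^{-ch}$ with a large constant $c$, this forces $\hat v_\emptyset<2/3$. Inputs in the language thus admit no $(\varepsilon,\delta)$-solution.

The system has exponential length, and each of its bits is computable in polynomial space. Run the assumed algorithm on it, with its space bound enforced and a clock, and test whether the output lies in the box and satisfies (1.3). Recomputing bits when they are needed, this decides the language in polynomial space. □

Uniform circuits can be evaluated in space polynomial in their depth [20]. The same conclusion therefore follows from a deterministic parallel algorithm whose depth is polynomial in these three quantities.

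## 8. Conclusions

For the feasibility problems of Assumption 1, a tuned splitting method reaches blockwise relative accuracy in $\widetilde O(\rho/\varepsilon)$ iterations, whatever the range $\kappa$ of scales. A method that must learn from resolvents needs $\kappa^{1-o(1)}$ rounds in the worst case, which is almost the cost of ignoring the relative tolerance. No adaptive rule can close this gap for the system (1.1).

Three questions remain open. The best exponent of the problem size, for sparse systems and polylogarithmic dependence on $\kappa$, lies between $1/3$ and $1/2$, and we have not determined it. Our lower bound uses many equations and an inverse polylogarithmic $\varepsilon$, and we do not know whether it holds for constant $\varepsilon$. Finally, Theorems 1, 3 and 4 concern normal cone operators, and their counterparts for general maximally monotone operators are not addressed here.
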